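\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PPADNP}{\ensuremath{\mathrm{PPAD}^{\mathrm{NP}}}}
\newcommand{\FPNP}{\ensuremath{\mathrm{FP}^{\mathrm{NP}}}}
\newcommand{\EOL}{\textsc{End-of-Line}\ensuremath{^{\mathrm{NP}}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\problembox}[1]{\begin{center}\fbox{\begin{minipage}{14cm}#1\end{minipage}}\end{center}}

\title{\bf Simultaneous Dynamic Location Planning under Cumulative Demand: A Dichotomy for Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two firms each move one temporary facility over a planning horizon, and unserved demand accumulates until one of them collects it. Silva, Carvalho and Jena studied the leader--follower version of this game and left simultaneous play open. We classify the complexity of computing a mixed Nash equilibrium for every rate at which co-located firms split demand and every set of admissible rewards, allowing arbitrary customer rankings and time-dependent demands. If the split is even and rewards are identical, the symmetric equilibria solve a convex program, and an exact equilibrium can be found with polynomially many calls to a mixed-integer solver. In every other case the problem is complete for \PPADNP, the class of fixed-point problems whose map is evaluated with an NP oracle. It remains complete when each firm may forgo a sufficiently small fixed fraction of the market value. Thus, unless $\PPADNP=\FPNP$, any fixed brand advantage or difference in rewards rules out approximation schemes that make polynomially many solver calls. Hardness at constant accuracy also follows for two-player integer programming games with binary variables and bilinear payoffs.

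\medskip
\noindent\textbf{Keywords:} Facility Location, Nash Equilibria, Cumulative Demand, Integer Programming Games.
\end{abstract}

\section{Introduction}

Pop-up stores and other temporary facilities visit a region, leave, and return. When the product is durable, demand that arises between two visits waits for the next one. A monopolist can exploit this by staying away until enough demand has built up \citep{silva25}. A firm with a rival risks losing that demand to an earlier visit. \citet{silva26} formalize this tension as the Competitive Dynamic Facility Location Problem under Cumulative Customer Demand (CDFLP-CCD). They show that its optimistic Stackelberg variant is $\Sigma_2^p$-complete and solve it by branch-and-cut. Their model has one firm publish its entire schedule before the other plans. They name simultaneous decision-making as a direction for future research.

With simultaneous decisions, the problem becomes an integer programming game. Methods for such games repeatedly call a mixed-integer programming (MIP) solver to compute best responses \citep{carvalho22}. The basic question is whether polynomially many calls can suffice. For a two-player game given by its payoff tables, a single call does \citep{sandholm05}. The known PPAD-hardness of integer programming games does not answer the question, since every problem in PPAD can be solved with an NP oracle.

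In this work, we answer it for the simultaneous CDFLP-CCD. The answer is governed by two features of the model: the share $\rho$ of the first firm when both choose the same location, and the rewards of the locations. Our contributions are as follows.
\begin{enumerate}
\item We prove that finding an equilibrium is \PPADNP-complete whenever $\rho\neq1/2$ or two different rewards are allowed (Theorems~\ref{thm:member} and~\ref{thm:hard}). This holds for every fixed $\rho\neq 1/2$ and every fixed pair of distinct rewards. The hard instances use time-dependent demands and rankings that need not come from a planar map.
\item We prove this hardness at \emph{constant} accuracy, where the constant depends on $\rho$ and the rewards. It holds with consideration sets of bounded size and demands from a fixed finite set. The main tool is a hard game on bounded-degree constraint systems (Proposition~\ref{prp:csp}), which is not specific to location problems.
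\item We show that the remaining case is convex. With $\rho=1/2$ and identical rewards, an exact equilibrium can be computed with polynomially many solver calls, and all symmetric equilibria give the same profits and service probabilities (Theorem~\ref{thm:convex}). This case is still NP-hard.
\end{enumerate}

Section~\ref{sec:literature} reviews related work, and Section~\ref{sec:formulation} defines the game and the complexity classes. Section~\ref{sec:methods} presents the results, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{apx:proofs} contains the proofs.

\section{Literature Review}\label{sec:literature}

\subsection{Competitive Location and Integer Programming Games}

Leader--follower location problems are known to reach the second level of the polynomial hierarchy. This was shown for the $(r|p)$-centroid problem by \citet{noltemeier07}, and for the CDFLP-CCD by \citet{silva26}. The rule for splitting demand at a shared location is due to \citet{hemmati16}.

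For integer programming games, \citet{carvalho22} prove that deciding the existence of a mixed equilibrium is $\Sigma_2^p$-complete. Their reduction uses an unbounded strategy set. For bounded strategy sets, where an equilibrium always exists, they obtain PPAD-hardness from the case of bimatrix games \citep{chen09}; see also the survey of \citet{carvalho23}. They also introduce the sampled generation method, which alternates between solving a restricted game and adding best responses. \citet{cronert24} and \citet{lee26} develop versions of it for enumerating equilibria.

\subsection{Fixed-Point Methodologies}

The class PPAD was introduced by \citet{papadimitriou94}, and total search problems higher in the polynomial hierarchy were studied by \citet{kleinberg21}. For explicit bimatrix games, constant accuracy is attainable in quasi-polynomial time \citep{lipton03}, and \citet{rubinstein16} shows that this is essentially optimal under an exponential-time hypothesis for PPAD. \citet{schoenebeck12} classify equilibrium problems in which payoffs are given by arbitrary circuits. Profits in our game are much more restricted, since they are bilinear in polynomially many features. Such games have equilibria with small supports \citep{stein08}.

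\subsection{Relation to Our Work}

Our hardness proof borrows several ideas. Imitation games \citep{mclennan10} were combined with error-correcting codes by \citet{rubinstein16} and \citet{babichenko17}, and the former also uses probabilistically checkable proofs. Our fixed-point map combines the flow of \citet{hirsch89} with a retraction onto a cone in the manner of \citet{lin85}. We store and erase oracle answers as in reversible computation \citep{bennett73}, and we reward certified answers as in \citet{krentel88}. Forcing uniform randomization through a zero-sum layer is familiar from \citet{daskalakis09}.

Two steps are particular to this paper. We keep a constant gap in the presence of the NP oracle, and we realize the resulting game using only customers whose demand accumulates. On the positive side, we observe that the convex case is a stable game in the sense of \citet{hofbauer09}.

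\section{Mathematical Formulation}\label{sec:formulation}

\subsection{Problem Definition}

We use the data of \citet{silva26}. There are locations $\mathcal I$, customers $\mathcal J$ and periods $1,\dots,T$. Location $i$ has a reward $r_i>0$, customer $j$ spawns demand $d_j^t\ge0$ in period $t$, and $\rho\in[0,1]$ is the splitting factor. All numbers are rational. Each customer strictly ranks the locations that it \emph{considers} and ignores all others.

A \emph{schedule} opens at most one facility in each period. Firm~1 chooses a schedule $\boldsymbol y$ and firm~2 chooses a schedule $\boldsymbol z$, simultaneously and for the whole horizon. Demand $d_j^s$ is served in the first period $t\ge s$ in which a location considered by $j$ is open, at the best such location $i$. It is then worth $r_id_j^s$. A firm that is alone at $i$ collects this amount. If both firms are there, they collect the shares $\rho$ and $1-\rho$. There are no logistics costs.

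No profit exceeds the \emph{market value} $D=(\max_i r_i)\sum_{j,t}d_j^t$. A mixed strategy is written as an explicit list of schedules and probabilities.

\problembox{\textbf{$\varepsilon$-equilibrium of the simultaneous CDFLP-CCD}\\
\textsc{instance}: Locations, customers, periods, rankings, rewards, demands and a splitting factor.\\
\textsc{task}: Find mixed strategies such that neither firm can raise its expected profit by more than $\varepsilon D$ by deviating.}

An exact equilibrium corresponds to $\varepsilon=0$. If each firm earns at least $1-\varepsilon$ times its best-response profit, the strategies form an $\varepsilon$-equilibrium. Our lower bounds therefore also apply to relative error.

\subsection{Bilinear Formulation}

For a customer $j$ and a period $s$, the \emph{first visit} of a schedule is the earliest pair $(t,i)$ with $t\ge s$ at which it opens a location considered by $j$. If there is no such pair, the first visit is ``never''. Let $\phi(\boldsymbol y)\in\{0,1\}^N$ indicate the first visits of $\boldsymbol y$ for all $(j,s)$, where $N=|\mathcal J|T(|\mathcal I|T+1)$. The two first visits determine who collects $d_j^s$. Hence the profits are
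\begin{equation}\label{eq:bilinear}
\pi^1(\boldsymbol y,\boldsymbol z)=\phi(\boldsymbol y)^\top U_1\phi(\boldsymbol z),\qquad
\pi^2(\boldsymbol y,\boldsymbol z)=\phi(\boldsymbol z)^\top U_2\phi(\boldsymbol y)
\end{equation}
for explicit matrices $U_1$ and $U_2$. A mixed strategy matters only through its expected features, which form a point of the polytope $\mathcal P=\operatorname{conv}\{\phi(\boldsymbol y)\}$. Each entry of $\phi(\boldsymbol y)$ is a product of binary location variables and their complements. Linear optimization over $\mathcal P$ is therefore a MIP of polynomial size.

\subsection{Complexity Classes}

The class \FPNP\ consists of the search problems solvable in polynomial time with an NP oracle or, equivalently, with polynomially many calls to a MIP solver. The class \PPADNP\ consists of the search problems that reduce to the following one in polynomial time with an NP oracle.

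\problembox{\EOL\\
\textsc{instance}: Circuits $S$ and $P$ from bit strings to bit strings, which may contain SAT gates and satisfy $P(0)=0$. There is an edge $v\to w$ when $v\ne w$, $S(v)=w$ and $P(w)=v$.\\
\textsc{task}: Find a vertex other than $0$ with exactly one incident edge, or return $0$ if it is isolated.}

We have $\FPNP\subseteq\PPADNP$. A proof that the inclusion is strict would separate P from NP, so strictness is an assumption. It does hold in the black-box model, by a standard adversary argument that we include in Appendix~\ref{apx:blackbox}.

\section{Solution Methods and Their Limits}\label{sec:methods}

Table~\ref{tab:summary} summarizes the classification.

\begin{table}[ht]
\centering
\caption{Complexity of finding an $\varepsilon$-equilibrium, for $\varepsilon=0$ and for every sufficiently small constant $\varepsilon>0$.}\label{tab:summary}
\begin{tabular}{lcc}
\toprule
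& $\rho=1/2$ & any fixed $\rho\ne1/2$\\ \midrule
One reward value & in \FPNP, NP-hard & \PPADNP-complete\\
Two or more reward values & \PPADNP-complete & \PPADNP-complete\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Theoretical Complexity}

We begin with the upper bound, which holds for all instances.

\begin{theorem}\label{thm:member}
Every instance has an exact equilibrium in which each firm uses at most $N+1$ schedules. Finding such an equilibrium is in \PPADNP.
\end{theorem}

An equilibrium always exists and can be verified with an NP oracle. Hence finding one is not $\Sigma_2^p$-hard unless $\Sigma_2^p=\Pi_2^p$, in contrast with the Stackelberg variant. Our main result shows that Theorem~\ref{thm:member} is nevertheless tight.

\begin{theorem}\label{thm:hard}
Fix a rational $\rho\in[0,1]$ and a nonempty set $\mathcal R$ of positive rationals, and suppose that $\rho\ne1/2$ or $|\mathcal R|\ge2$. There is a constant $\varepsilon>0$ such that finding an $\varepsilon$-equilibrium of instances with splitting factor $\rho$ and rewards in $\mathcal R$ is \PPADNP-complete. Hardness holds even if each customer spawns demand in a single period, considers a bounded number of locations, and has a demand from a fixed finite set.
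\end{theorem}

The reduction from \EOL\ uses no oracle. It passes through a game in which both players assign values to the variables of a constraint system. We write $[Q]=\{1,\dots,Q\}$.

\begin{proposition}\label{prp:csp}
There are absolute constants $Q\ge3$, $\Delta$ and $\varepsilon_0>0$, and a rational function $w:[Q]^2\to[1,2]$, with the following property. From an instance of \EOL\ one can construct in polynomial time
\begin{itemize}
\item a satisfiable system of constraints on an even number $T$ of variables with values in $[Q]$, where each constraint has two variables and each variable is in at most $\Delta$ constraints, and
\item disjoint \emph{port pairs} $(s,t)$ of variables, with $s\le T/2<t$,
\end{itemize}
for which \textup{(a)} and \textup{(b)} below hold. Here $\nu(\alpha)$ is the number of constraints violated by an assignment $\alpha$, and $C(\alpha,\alpha')=\sum_{(s,t)}w(\alpha'_s,\alpha_t)$, summed over the port pairs.
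\begin{enumerate}
\item[\textup{(a)}] Satisfying assignments have $\alpha_s=\alpha_t$ on every port pair. Every assignment $\alpha$ agrees with some satisfying assignment on all but $\Delta\nu(\alpha)$ port pairs.
\item[\textup{(b)}] Let $\alpha$ and $\alpha'$ be independent random assignments. Let $\reg=\E C(\alpha,\alpha')-\min_{\alpha^\star}\E C(\alpha^\star,\alpha')$, with the minimum over satisfying assignments, and define $\reg'$ by exchanging $\alpha$ and $\alpha'$. If
\begin{equation}\label{eq:target}
(\Delta+1)\,\E[\nu(\alpha)+\nu(\alpha')]+\reg+\reg'\le\varepsilon_0T,
\end{equation}
then a solution of the instance can be computed in polynomial time from the explicitly listed distribution of $\alpha'$.
\end{enumerate}
\end{proposition}

To embed this game, we let periods represent variables and locations represent values. A customer that considers two locations can be served only once, so it penalizes using both. The difficulty is that a firm's own earlier visit removes demand in exactly the same way as a visit by its rival. When $\rho\ne1/2$, the brand advantage drives the firms to separate locations, which separates the two effects. When $\rho=1/2$, we instead make each firm choose a random copy of the locations. The two reward values then let us cancel the unwanted effects of the rival.

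\subsection{Exact Algorithm for an Even Split and Identical Rewards}

Suppose now that $\rho=1/2$ and that every reward equals $r$. Then $U_1=U_2=U$. For $x\in\mathcal P$, let $u_{js}(x)$ be the coordinate of $x$ that corresponds to ``never'' for $(j,s)$. Consider the program
\begin{equation}\label{eq:convex}
\min_{x\in\mathcal P}\ \Psi(x),\qquad
\Psi(x)=\max_{x'\in\mathcal P}\,x'^\top Ux-\frac r2\sum_{j,s}d_j^s\bigl(1-u_{js}(x)^2\bigr).
\end{equation}
The function $\Psi$ is convex, and evaluating it takes one best-response computation.

\begin{theorem}\label{thm:convex}
Suppose that $\rho=1/2$ and rewards are identical.
\begin{enumerate}
\item[\textup{(a)}] A mixed strategy forms an equilibrium with itself if and only if its expected features solve~\eqref{eq:convex}. All such equilibria give the same profits, and serve each positive demand $d_j^s$ with the same probability.
\item[\textup{(b)}] An exact equilibrium can be computed in \FPNP.
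\item[\textup{(c)}] For some constant $\varepsilon>0$, finding an $\varepsilon$-equilibrium is NP-hard.
\end{enumerate}
\end{theorem}

Part (b) extends approximately to nearby instances. Let $r_{\min}$ and $r_{\max}$ be the extreme rewards. Replacing $\rho$ by $1/2$ and all rewards by $r_{\max}$ changes each profit by at most $(|\rho-1/2|+1-r_{\min}/r_{\max})D$. This gives the following guarantee, and explains why the constant in Theorem~\ref{thm:hard} depends on $\rho$ and $\mathcal R$.

\begin{corollary}
For every instance, an $\varepsilon$-equilibrium with $\varepsilon=|2\rho-1|+2(1-r_{\min}/r_{\max})$ can be computed in \FPNP.
\end{corollary}

\subsection{Integer Programming Games}

The bilinear formulation~\eqref{eq:bilinear} is an integer programming game. Moreover, the proof of Theorem~\ref{thm:member} applies to any two $0/1$ polytopes over which we can optimize with an NP oracle.

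\begin{corollary}
Finding a mixed equilibrium of a two-player integer programming game with binary variables, nonempty strategy sets and bilinear payoffs is \PPADNP-complete. For some constant $\varepsilon>0$, it remains hard when payoffs are nonnegative and each player need only earn $1-\varepsilon$ times its best-response payoff.
\end{corollary}

Suppose that $\PPADNP\ne\FPNP$. Then no version of the sampled generation method whose steps can be carried out in \FPNP\ stops after polynomially many iterations on all these games. This remains true with a sufficiently small constant tolerance, and when each restricted game is solved exactly by a MIP solver.

\section{Conclusion}\label{sec:conclusion}

Simultaneous location planning under cumulative demand is a convex problem over the schedule polytope when the firms are equally strong and rewards are identical. With any fixed departure from these conditions, it is complete for \PPADNP, even at constant accuracy. Brand recognition and location-dependent rewards therefore determine which kind of algorithm can succeed in the worst case.

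The constant in Theorem~\ref{thm:hard} is very small, and we have not estimated it. Our reductions also do not cover constant demands or rankings induced by distances in the plane. Both restrictions are natural subjects for future work, as is a computational study of program~\eqref{eq:convex}.

\appendix

\section{Mathematical Proofs}\label{apx:proofs}

Appendix~\ref{apx:csp} proves Proposition~\ref{prp:csp}. Appendix~\ref{apx:hard} derives the hardness in Theorem~\ref{thm:hard} from it, and Appendix~\ref{apx:algorithms} proves Theorems~\ref{thm:member} and~\ref{thm:convex}. The \emph{regret} of a strategy is the amount that a player gains by switching from it to a best response. Constants in $O(\cdot)$ never depend on the instance.

\subsection{A Hard Game on Constraint Systems}\label{apx:csp}

\subsubsection{Three Queries per Vertex}

\begin{lemma}\label{lem:graph}
An instance of \EOL\ can be transformed in polynomial time into a description of a directed graph $\mathcal G$ on a set $V\subseteq\{0,1\}^n$, with a known source $o$, such that:
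\begin{enumerate}
\item[\textup{(i)}] $\mathcal G$ is a disjoint union of paths with at least one edge and cycles with at least six edges;
\item[\textup{(ii)}] a solution of the instance can be read from any path end other than $o$;
\item[\textup{(iii)}] given a string, one can write down three SAT queries whose answers determine whether it lies in $V$ and, if so, its predecessor and successor. Both steps take polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
Add a new vertex with an edge to $0$. The solutions are now exactly the other vertices with one incident edge. Fix a polynomial-time oracle machine that, on input $v$, makes exactly $\ell\ge1$ queries and returns the neighbours of $v$. Let $\tau(v)\in\{0,1\}^\ell$ be the answers it receives. On the new vertex the machine asks only trivial queries, whose answers are known.

The vertices of $\mathcal G$ are the tuples $(v,a,w,b)$ in which $v\to w$ is an edge, $a$ is a prefix of $\tau(v)$, $b$ is a prefix of $\tau(w)$, and at least one of the two prefixes is complete. The $2\ell+1$ tuples of an edge form a path. It starts at $(v,\tau(v),w,\emptyset)$, extends $b$ one bit at a time, and then shortens $a$ one bit at a time. Its last tuple is joined to the first tuple of the next edge, if there is one. Let $o$ be the first tuple of the new edge. Properties (i) and (ii) follow.

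For (iii), run the machine on $v$ and $w$ with the claimed answers $a$ and $b$. The first query asks whether all formulas answered yes are satisfiable. The second asks whether some formula answered no is satisfiable. Together they decide whether $a$ and $b$ are correct prefixes. If so, the complete prefix reveals whether $v\to w$ is an edge, and it reveals the adjacent edge when that is needed. The only other information required is the next bit of the incomplete prefix, which is the third query.
\end{proof}

\subsubsection{A Fixed-Point Map}

Let $\mathcal S$ be the set of nonnegative vectors indexed by $\{0,1\}^n$ with sum at most $1$. Let $e_v$ denote the unit vectors.

\begin{lemma}\label{lem:map}
There are absolute constants $L_0,\theta>0$ and a map $F:\mathcal S\to\mathcal S$ such that:
\begin{enumerate}
\item[\textup{(i)}] $\|F(c)-F(c')\|_\infty\le L_0\|c-c'\|_\infty$;
\item[\textup{(ii)}] $F(c)$ can be computed in polynomial time from the nonzero entries of $c$ and the answers to the three queries of each string in its support;
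\item[\textup{(iii)}] if $\|F(c)-c\|_\infty\le\theta$, then $c$ is within $\ell_\infty$ distance $1/12$ of $e_v$ or of $e_v/3$, for some path end $v\ne o$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the union of the triangles $\operatorname{conv}\{0,e_u,e_v\}$ over the edges $u\to v$ of $\mathcal G$. For $v\in V$, put
\[
\operatorname{ret}(c)_v=\Bigl(c_v-\max\{c_w: w\in V\setminus\{v\}\text{ is not adjacent to }v\}\Bigr)^+,
\]
where an empty maximum is $0$. Put $\operatorname{ret}(c)_v=0$ for $v\notin V$. Any two vertices in the support of $\operatorname{ret}(c)$ are adjacent. Since $\mathcal G$ has no triangles and no isolated vertices, $\operatorname{ret}(c)\in\mathcal C$. The map $\operatorname{ret}$ is $2$-Lipschitz in $\ell_\infty$ and fixes every point of $\mathcal C$.

For $x\in\mathcal C$, let $\lambda=\|x\|_1$. If $\lambda>0$, regard $\bar x=x/\lambda$ as a point on an edge of $\mathcal G$, where edges have unit length. For $s\in[-1,1]$, let $\bar x[s]$ be the point reached by moving the signed distance $s$ along $\mathcal G$, stopping at a path end. Define $F_0:\mathcal C\to\mathcal C$ by
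\[
F_0(x)=\begin{cases}
(1-4\lambda+4x_o)\,e_o, & 0\le\lambda\le1/4,\\
\min\{1,\,4\lambda-1+4x_o\}\;\bar x[-1], & 1/4\le\lambda\le1/2,\\
\bar x[4\lambda-3], & 1/2\le\lambda\le1,
\end{cases}
\]
and let $F=F_0\circ\operatorname{ret}$. The formulas agree at $\lambda=1/2$. They agree at $\lambda=1/4$ because $x_o>0$ implies $\bar x[-1]=e_o$. Property (ii) is immediate.

On each triangle, $F_0$ is Lipschitz with an absolute constant. For $x,x'\in\mathcal C$, the coordinatewise minimum $x''$ shares a triangle with each of them, and $\|x-x''\|_1+\|x''-x'\|_1=\|x-x'\|_1$. So $F_0$ is Lipschitz on all of $\mathcal C$. Points of $\mathcal C$ have at most two nonzero entries, so the choice of norm affects only the constant. This proves (i).

We now determine the fixed points of $F_0$.
\begin{itemize}
\item If $\lambda\le1/4$, a fixed point is a multiple of $e_o$. Then $F_0(x)=e_o\ne x$, so there is none.
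\item If $1/4\le\lambda\le1/2$, we need $\bar x[-1]=\bar x$, so $\bar x=e_v$ for a source $v$. For $v=o$ the coefficient is $1\ne\lambda$. For $v\ne o$ we need $4\lambda-1=\lambda$, so $x=e_v/3$.
\item If $\lambda\ge1/2$, we need $\lambda=1$ and $\bar x[1]=\bar x$, so $x=e_v$ for a sink $v$.
\end{itemize}
On the triangle of $u\to v$, the map $F_0$ involves only $o$, $u$, $v$, the predecessor of $u$ and the successor of $v$. Up to renaming, it is one of finitely many continuous maps, according to which of these vertices exist and coincide. By compactness, there is an absolute $\theta'>0$ such that every $x\in\mathcal C$ with $\|F_0(x)-x\|_\infty\le\theta'$ is within $1/24$ of a fixed point.

Finally, let $\theta=\min\{\theta'/L_0,1/24\}$ and suppose that $\|F(c)-c\|_\infty\le\theta$. The point $x=F(c)\in\mathcal C$ satisfies $\|F_0(x)-x\|_\infty=\|F(x)-F(c)\|_\infty\le\theta'$. This proves (iii).
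\end{proof}

\subsubsection{An Imitation Game}

Fix a large integer $K$. A \emph{list} is a sequence of at most $K$ strings. We identify it with the vector in $\mathcal S$ to which each entry contributes weight $1/K$. For $c\in\mathcal S$, let $\lfloor c\rfloor$ be the list obtained by rounding each coordinate down to a multiple of $1/K$. Both $\|c-\lfloor c\rfloor\|_\infty$ and $\|c-\lfloor c\rfloor\|_2^2$ are at most $1/K$.

Encode strings as codewords of polynomial length $m$, over an alphabet of constant size, so that distinct codewords agree in at most $m/K$ positions. We require polynomial-time encoding, and polynomial-time decoding from a constant fraction of errors. Concatenated codes have these properties \citep{forney66}. Repeating the codewords preserves them, so $m$ can be made larger than any given polynomial.

For a vector $x$ indexed by strings, let $x^{(k)}$ be the vector indexed by letters that adds up the coordinates of the strings with each $k$th letter. Put $\|x\|_*^2=\frac1m\sum_k\|x^{(k)}\|_2^2$. Expanding the squares gives
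\begin{equation}\label{eq:norm}
\bigl|\,\|x\|_*^2-\|x\|_2^2\,\bigr|\le\|x\|_1^2/K.
\end{equation}

Both players of the \emph{imitation game} have the same actions. An action consists of two lists $p$ and $q$, a subset $W$ of the at most $3K$ queries attached to the entries of $p$, and a satisfying assignment for each query in $W$. It determines a third list $f$, obtained by running the computation of $\lfloor F(p)\rfloor$ with the answer yes exactly on $W$. If this computation does not return a list, $f$ is empty. Against an action with lists $p',q',f'$, the cost is
\begin{equation}\label{eq:cost}
\|p-q'\|_*^2+\|q-f'\|_*^2+\beta\,(3K-|W|),\qquad \beta=\frac1{3K^2}.
\end{equation}

\begin{lemma}\label{lem:imitation}
There are absolute constants $K$ and $\varepsilon_1>0$ such that, if both players have regret at most $\varepsilon_1$, then $c=\E q'$ satisfies $\|F(c)-c\|_\infty\le\theta$. Here primes refer to the second player.
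\end{lemma}

\begin{proof}
Against the second player, the first term of~\eqref{eq:cost} has expectation $\|p-c\|_*^2$ plus a constant. By Markov's inequality, the first player's action has regret less than $\beta$ with probability at least $1-\varepsilon_1/\beta$. Consider such an action.

Its set $W$ contains every satisfiable query, since certifying another one would save $\beta$. Hence $f=\lfloor F(p)\rfloor$. Comparing $p$ with $\lfloor c\rfloor$ gives
\[
\|p-c\|_*^2\le\|\lfloor c\rfloor-c\|_*^2+1/K+\beta.
\]
By~\eqref{eq:norm}, $\|p-c\|_2^2=O(1/K)$, and so $\|f-F(c)\|_\infty=O(K^{-1/2})$. The mean $\bar c=\E f$ therefore satisfies $\|\bar c-F(c)\|_\infty\le O(K^{-1/2})+\varepsilon_1/\beta$.

The second player can replace $q'$ by $\lfloor\bar c\rfloor$ without changing the other terms of its cost. Hence
\[
\|c-\bar c\|_*^2\le\E\|q'-\bar c\|_*^2\le O(1/K)+\varepsilon_1 .
\]
Using~\eqref{eq:norm} again, we obtain $\|F(c)-c\|_\infty\le O(K^{-1/2})+\varepsilon_1/\beta+\sqrt{\varepsilon_1}$. Choose $K$ large and then $\varepsilon_1$ small.
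\end{proof}

\subsubsection{Proof of Proposition~\ref{prp:csp}}

We use the assignment tester of \citet[Section~9]{dinur07}. It is a polynomial-time algorithm that maps a Boolean circuit to a system of two-variable constraints on the input bits and on auxiliary variables over a constant alphabet. Every accepted input extends to a satisfying assignment. Moreover, for an absolute constant $\kappa>0$, an assignment whose input bits are at relative distance $\delta$ from the accepted inputs violates at least a fraction $\kappa\delta$ of the constraints.

\paragraph{Reduction.}
The \emph{word} of an action has $m$ symbols. Its $k$th symbol records $|W|$ and the $k$th letters of all entries of $p$, $q$ and $f$. The symbols come from an alphabet of constant size. The cost~\eqref{eq:cost} is the average over $k$ of a fixed function of the two $k$th symbols, with values in $[0,5]$. Let $w$ be $1$ plus one fifth of this function, with the rival's symbol as the first argument.

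Take $m$ to be at least the bit length of an action. Apply the tester to a circuit that receives an action and a word, and accepts if the action is legal and has that word. The circuit has $O(m)$ input bits. Let $m'$ be the number of resulting constraints, and put $M=mm'$. Add one \emph{symbol variable} for each position, tied to each bit of that position by a constraint. Repeat every tester constraint $m$ times and every tying constraint $m'$ times. There are now $O(M)$ constraints. If $\nu_0$ of them are violated, the symbol variables differ from the word of some action in $O(\nu_0/m')$ positions.

Next we reduce degrees as in \citet{py91}. Replace each variable by one copy for each of its occurrences. Give each symbol variable $2m'$ further copies, grouped into $m'$ port pairs. Join the copies of each variable by equality constraints along a constant-degree graph in which every set of at most half the vertices has at least as many outgoing edges as vertices.

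All variables take values in a common set $[Q]$. A value outside a variable's own alphabet violates the original constraints on it, and $w$ is extended arbitrarily to such values. Finally, order the variables so that each port pair has one member in each half, adding unconstrained variables if necessary. There are $M$ port pairs and $T=\Theta(M)$ variables.

\paragraph{Property (a).}
Every action gives a satisfying assignment whose ports carry its word. In a satisfying assignment, all copies of a variable are equal. Now let $\alpha$ violate $\nu$ constraints. By expansion, at most $2\nu$ copies differ from the most frequent value among the copies of their variable. The most frequent values thus violate at most $3\nu$ original constraints. It follows that all but $O(\nu)$ port pairs carry the word of a single action. This proves (a) for a large enough $\Delta$. Taking $\nu=0$ also shows that the ports of every satisfying assignment carry the word of an action.

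\paragraph{Property (b).}
Let $\hat\alpha$ and $\hat\alpha'$ be the satisfying assignments that (a) associates with $\alpha$ and $\alpha'$. Replacing $\alpha$ by $\hat\alpha$ in either argument changes $C$ by at most $\Delta\nu(\alpha)$. Hence $\reg\ge-\Delta\E\nu(\alpha)$ and $\reg'\ge-\Delta\E\nu(\alpha')$. By~\eqref{eq:target}, each of $\E[\nu(\alpha)+\nu(\alpha')]$, $\reg$ and $\reg'$ is then at most $\varepsilon_0T$. So the pair $(\hat\alpha,\hat\alpha')$ has regrets $O(\varepsilon_0T)$ with respect to satisfying deviations.

On satisfying assignments, $C/M$ equals $1$ plus one fifth of the cost~\eqref{eq:cost}. The corresponding random actions therefore have regret $O(\varepsilon_0)$ in the imitation game. For small $\varepsilon_0$, Lemmas~\ref{lem:imitation} and~\ref{lem:map} show that $c=\E q'$ is within $1/12$ of $e_v$ or $e_v/3$ for a path end $v\ne o$.

To find $v$, decode the list $q'$ from the ports of each assignment in the support of $\alpha'$, and average the results. By Markov's inequality, the ports are within the decoding radius of those of $\hat\alpha'$ except with probability $O(\varepsilon_0)$. For small $\varepsilon_0$, the average is within $1/24$ of $c$. Its coordinate $v$ is then at least $5/24$, and every other coordinate is at most $3/24$. Thus $v$ is its largest coordinate, and Lemma~\ref{lem:graph}(ii) gives a solution. \qed

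\subsection{Hardness Proof}\label{apx:hard}

We start from the system of Proposition~\ref{prp:csp} and create one period for each variable. Both reductions use \emph{anchor} customers, whose large demands keep the firms on schedule, and \emph{gadget} customers, which encode the system. Gadget demands spawn in period $1$ and are multiplied by a small constant $\gamma$. In both reductions, $D=O(T)$ and the restrictions in Theorem~\ref{thm:hard} hold by inspection. It suffices to derive~\eqref{eq:target} from an $\varepsilon$-equilibrium.

\subsubsection{Uneven Split}

Let $\rho\neq1/2$. After exchanging the firms and scaling, we may assume that $\rho>1/2$ and that all rewards are $1$. Put $\delta=(\rho-1/2)/Q$ and $b=(1+\delta)/2$.

\paragraph{Reduction.}
For each $t$, create two \emph{zones} $A_t$ and $B_t$, each with one location for every value in $[Q]$. We say that $A_t$ belongs to firm~1 and $B_t$ to firm~2. Two anchors spawn demand $1/2$ each in period $t$ and consider exactly $A_t$, in opposite orders. One anchor spawns demand $b$ in period $t$ and considers exactly $B_t$. The gadget customers are the following, with arbitrary rankings.
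\begin{enumerate}
\item For each firm, each constraint on variables $s,t$ and each forbidden pair $(a,a')$, a customer of demand $\Delta+1$ considers location $a$ of the firm's zone $s$ and location $a'$ of its zone $t$.
\item For each firm, each port pair $(s,t)$ and all values $a,a'$, a customer of demand $w(a,a')$ considers location $a$ of the rival's zone $s$ and location $a'$ of the firm's zone $t$.
\item Customers that consider a single location bring the total gadget demand that considers each location up to the same constant $\Gamma$.
\end{enumerate}
The \emph{punctual} schedule of an assignment $\alpha$ visits location $\alpha_t$ of the firm's own zone $t$ in period $t$. If a firm and its rival use the punctual schedules of $\alpha$ and $\alpha'$, the firm's gadget profit is
\begin{equation}\label{eq:punctual}
\gamma\bigl(T\Gamma-(\Delta+1)\nu(\alpha)-C(\alpha,\alpha')\bigr).
\end{equation}

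\paragraph{Arbitrary Schedules.}
Fix schedules $\boldsymbol y$ and $\boldsymbol z$. A visit to a zone with index $t$ \emph{counts} if it occurs in period $t$ or later. The first counting visit of a firm to each of its own zones is \emph{regular}, and all its other visits are \emph{stray}. A zone without a regular visit is \emph{missed}. If firm $i$ misses $N_i$ zones, it makes at most $N_i$ stray visits.

A regular visit is \emph{overdue} if its zone has index at most $T/2$ but it occurs after period $T/2$. Regular visits to zones with larger indices also occur after period $T/2$. Hence firm $i$ makes at most $N_i$ overdue visits.

The regular visits of each firm define an assignment, which we complete in any way on the missed zones. Let $\bar{\boldsymbol y}$ and $\bar{\boldsymbol z}$ be the corresponding punctual schedules. At most $(Q+2)(N_1+N_2)$ locations lie in a missed zone or receive a stray or overdue visit. Every other location is visited under $(\boldsymbol y,\boldsymbol z)$ exactly when it is visited under $(\bar{\boldsymbol y},\bar{\boldsymbol z})$, by the same firm and in the same half of the horizon. A gadget customer that considers only such locations is served by the same firm, or by neither, in both cases. With $c_1=(Q+2)\Gamma$, we conclude that
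\begin{equation}\label{eq:stable}
\text{gadget profits under $(\boldsymbol y,\boldsymbol z)$ and $(\bar{\boldsymbol y},\bar{\boldsymbol z})$ differ by at most } c_1\gamma(N_1+N_2).
\end{equation}
Apply this also to $(\bar{\boldsymbol y},\boldsymbol z)$ and $(\boldsymbol y,\bar{\boldsymbol z})$. It follows that a firm loses at most $2c_1\gamma(N_1+N_2)$ in gadget profit by switching to its punctual schedule.

\paragraph{Few Zones Are Missed.}
Let $X$ be the number of zones $A_t$ that are not missed and in which a counting visit of firm~2 strictly precedes the regular visit of firm~1. Let firm~1 switch to $\bar{\boldsymbol y}$, with uniformly random values on its missed zones. We compare its anchor profits zone by zone.
\begin{itemize}
\item If the regular visit to $A_t$ occurs in period $t$, nothing changes.
\item If it occurs later and $A_t$ is not counted by $X$, then $\bar{\boldsymbol y}$ collects all the anchor demand of $A_t$. If $A_t$ is counted by $X$, the profit rises from $0$ to at least $1/2$.
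\item If $A_t$ is missed, the profit rises from $0$ to at least $\rho/Q+(1-1/Q)/2=1/2+\delta$ in expectation.
\end{itemize}
Firm~1 gives up at most $bN_1$ in the zones $B_t$. Its expected anchor gain is thus at least $\delta N_1/2+X/2$.

Any punctual schedule of firm~2 earns at least $b(T-N_1)$ from anchors. The schedule $\boldsymbol z$ visits at most $N_2$ zones $A_t$. It earns at most $1/2$ in each unless it arrives strictly first, which happens in at most $X+N_1$ zones. So its anchor profit is at most
\begin{equation}\label{eq:firm2}
b(T-N_2)+N_2/2+(X+N_1)/2 .
\end{equation}

Now draw $\boldsymbol y$ and $\boldsymbol z$ from an $\varepsilon$-equilibrium, and put $\bar N=\E(N_1+N_2)$. The two deviations give
\begin{align*}
\tfrac\delta2\E N_1+\tfrac12\E X&\le\varepsilon D+2c_1\gamma\bar N,\\
\tfrac\delta2\E N_2-\tfrac32\E N_1-\tfrac12\E X&\le\varepsilon D+2c_1\gamma\bar N.
\end{align*}
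Adding $4/\delta$ times the first inequality to the second yields $\frac\delta2(\bar N+\E X)\le\frac5\delta(\varepsilon D+2c_1\gamma\bar N)$. We fix $\gamma=\delta^2/(40c_1)$ and obtain
\begin{equation}\label{eq:few}
\bar N+\E X\le20\varepsilon D/\delta^2=O(\varepsilon T).
\end{equation}

\paragraph{Recovering a Solution.}
Let $\alpha$ and $\alpha'$ be the assignments of the two firms, with value $1$ on missed zones. Let a firm deviate to the punctual schedule of its best satisfying assignment. The anchor profit of firm~1 was at most $T$ and becomes at least $T-N_2$. By~\eqref{eq:firm2}, that of firm~2 was at most $bT+(X+N_1)/2$, and it becomes at least $b(T-N_1)$. Combining this with \eqref{eq:punctual}, \eqref{eq:stable} and~\eqref{eq:few} gives
\[
\gamma\bigl((\Delta+1)\E\nu(\alpha)+\reg\bigr)\le O(\varepsilon T),\qquad
\gamma\bigl((\Delta+1)\E\nu(\alpha')+\reg'\bigr)\le O(\varepsilon T).
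\]
Since $\gamma$ is fixed, \eqref{eq:target} holds for a small enough constant $\varepsilon$. \qed

\subsubsection{Even Split and Two Rewards}\label{apx:even}

Let $\rho=1/2$. After scaling, the rewards $1$ and $R>1$ are available. We will choose constants $\Lambda$, $H$, $\gamma$ and $\varepsilon$ in this order, with $H\ge3$ odd. Constants in $O(\cdot)$ may depend on $R$ and $\Lambda$, and those in $O_H(\cdot)$ also on $H$.

We allow a customer to be indifferent within groups of locations. This stands for two customers of half the demand that rank each group in opposite orders. Two firms in the same group then split the demand evenly.

\paragraph{Reduction.}
Zone $t$ is shared by the firms. It has a location $(t,a,g)$ for each value $a\in[Q]$ and each \emph{key} $g\in\mathbb Z_H$. Its locations have reward $r_t=1$ if $t\le T/2$, and $r_t=R$ otherwise. For each $t$ and each $h\in\mathbb Z_H$, an anchor spawns demand $1/(Hr_t)$ in period $t$. It considers exactly zone $t$, ranks the keys in the order $h,h+1,\dots,h-1$, and is indifferent among values. The gadget customers are the following. They are indifferent among the locations they consider, except as stated in item~3.
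\begin{enumerate}
\item For each constraint on $s<t$, each forbidden pair $(a,a')$ and each key $g$, a customer of demand $\Lambda/r_t$ considers $(s,a,g)$ and $(t,a',g)$.
\item For each constraint on $s<t$ and all keys $g\ne h$, a customer of demand $\Lambda/r_t$ considers the locations of zone $s$ with key $g$ and those of zone $t$ with key $h$.
\item For each port pair $(s,t)$ and all values $a\ne a'$, a customer of demand $w(a,a')$ considers the locations of zone $s$ with value $a$ or $a'$, and prefers value $a$.
\item For each port pair $(s,t)$ and each value $a$, a customer considers the locations of zone $s$ with value $a$ and those of zone $t$ with any other value. Its demand is
\[
\omega_a=\frac{1}{R-1}\Bigl(\sum_{a'\ne a}\bigl(w(a,a')+w(a',a)\bigr)-2w(a,a)\Bigr).
\]
This is nonnegative because $Q\ge3$ and $1\le w\le2$.
\item Each location has a customer that considers only that location. Its demand is specified below.
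\end{enumerate}
A schedule is \emph{punctual} if it visits zone $t$ in every period $t$.

\paragraph{Keys Are Nearly Uniform.}
Suppose that both firms are in zone $t$ in period $t$, with keys $g$ and $h$. The firm with key $g$ earns $\sigma(g,h)$ from the anchors, where $\sigma(g,g)=1/2$ and $\sigma(g,g+k)=1-k/H$ for $0<k<H$. Every row and column of $\sigma$ has average $1/2$.

Let $\mu_h$ be the probability that the rival is in zone $t$ with key $h$ in period $t$. Visiting the zone in period $t$ with key $g$ earns
\[
v_g=1-\|\mu\|_1+\sum_h\sigma(g,h)\mu_h
\]
from its anchors. The average of the $v_g$ is $1-\|\mu\|_1/2\ge1/2$. Their maximum can equal $1/2$ only if $\|\mu\|_1=1$ and all $v_g$ are equal. In that case $0=v_{g+1}-v_g=1/H-(\mu_g+\mu_{g+1})/2$ for all $g$. Since $H$ is odd, $\mu$ is then the uniform distribution $\mu^\circ$. A convex piecewise-linear function on a polytope grows at least linearly away from a unique minimizer. Hence
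\[
\max_gv_g\ge1/2+c_H\|\mu-\mu^\circ\|_1
\]
for a constant $c_H>0$.

Consider an $\varepsilon$-equilibrium, and let $Z$ be the sum of $\|\mu-\mu^\circ\|_1$ over all periods and both firms. Each firm can deviate to a punctual schedule with the best key in every period. The two deviation profits sum to at least $T+c_HZ$, whereas the equilibrium profits sum to at most $T+O_H(\gamma T)$. Therefore
\begin{equation}\label{eq:Z}
Z=O_H\bigl((\gamma+\varepsilon)T\bigr).
\end{equation}

Define a firm's assignment by taking the value of its location in period $t$ if that location is in zone $t$, and the value $1$ otherwise. Call the two random assignments $\alpha$ and $\alpha'$. Using private randomness, we can modify each firm's schedule into a punctual one with the same assignment and an exactly uniform key in each period. A maximal coupling changes period $t$ with probability at most $\|\mu-\mu^\circ\|_1$. A change in one period affects only customers that consider the old or the new location. So these modifications change any expected gadget profit by $O_H(\gamma Z)$.

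\paragraph{Gadget Profit of Punctual Schedules.}
Fix a punctual schedule with values $\alpha_t$ and keys $g_t$. Let the rival use a random punctual schedule with values $\alpha'_t$ and keys $g'_t$, where each $g'_t$ is uniform. We compute the firm's expected gadget profit divided by $\gamma$. An \emph{own term} is a function of a single value $\alpha_t$, and brackets denote indicators.

Consider a constraint on $s<t$. The rival interferes with the firm's customers from item~1 only if one of $g'_s,g'_t$ lies in $\{g_s,g_t\}$, which has probability at most $4/H$. These customers thus contribute own terms, minus $\Lambda[g_s=g_t][\text{the constraint is violated}]$, plus $O(1/H)$.

The customers from item~2 contribute a constant in period $s$, because $g'_s=g_s$ has probability exactly $1/H$. In period $t$, the number of them that are still unserved and consider the firm's location is
\[
H-1-[g_s\ne g_t]-[g'_s\notin\{g_s,g_t\}].
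\]
Each is worth $\Lambda$, and they are split if $g'_t=g_t$. Their expected contribution is $\Lambda(H-5/2-[g_s\ne g_t])+O(1/H)$. Up to constants, own terms and $O(1/H)$, items 1 and~2 together cost $\Lambda$ if the constraint is violated or $g_s\ne g_t$, and nothing otherwise.

Next, consider a port pair $(s,t)$ with $\alpha_s=\alpha_t=\xi$ and $\alpha'_s=\alpha'_t=\xi'$. Item~3 contributes an own term, plus
\[
-w(\xi',\xi)[\xi\ne\xi']-\tfrac12[\xi=\xi']\sum_{a\ne\xi}\bigl(w(\xi,a)+w(a,\xi)\bigr).
\]
Each unit of demand of customer $a$ in item~4 contributes
\[
[\xi=a]\bigl(1-\tfrac12[\xi'=a]\bigr)+\tfrac R2[\xi\ne a][\xi'\ne a].
\]
The coefficient of $[\xi=a][\xi'=a]$ in this expression is $(R-1)/2$. By the choice of $\omega_a$, items 3 and~4 together contribute $-w(\xi',\xi)$, plus an own term and a function of $\xi'$.

On a port pair where either assignment has unequal values, we use the same expression with $-w(\alpha'_s,\alpha_t)$ and with the other terms evaluated at $s$. The error is bounded in terms of $Q$ and $R$. By Proposition~\ref{prp:csp}(a), these errors sum to at most $L(\nu(\alpha)+\nu(\alpha'))$, where $L$ does not depend on $\Lambda$ or $H$. We set $\Lambda=3L+\Delta+1$.

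Finally, choose the demands in item~5 so that, in each zone, the own terms plus the worth of these customers are the same for all values. These demands are $O(1)$. The rival shares such a customer with probability at most $1/H$, which adds an error $O(1/H)$ per period.

In summary, there is a quantity $\Phi$, depending only on the rival's strategy, such that the scaled gadget profit is at most
\begin{equation}\label{eq:upper}
\Phi-\Lambda\nu(\alpha)-\E C(\alpha,\alpha')+L\bigl(\nu(\alpha)+\E\nu(\alpha')\bigr)+O(T/H).
\end{equation}
For a satisfying assignment $\alpha^\star$ played with the same key in all periods, it is at least
\begin{equation}\label{eq:lower}
\Phi-\E C(\alpha^\star,\alpha')-L\,\E\nu(\alpha')-O(T/H).
\end{equation}

\paragraph{Recovering a Solution.}
Let each firm deviate to its best satisfying assignment, played punctually with one uniformly random key for all periods. Each deviation earns at least $T/2$ from anchors, and the equilibrium anchor profits sum to at most $T$. The two anchor gains therefore have a nonnegative sum. We add the two equilibrium conditions, use \eqref{eq:Z}--\eqref{eq:lower}, and divide by $\gamma$:
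\begin{equation}\label{eq:final}
(\Lambda-3L)\,\E[\nu(\alpha)+\nu(\alpha')]+\reg+\reg'\le O(T/H)+O_H\bigl((\gamma+\varepsilon/\gamma)T\bigr).
\end{equation}
Choosing $H$ large, then $\gamma$ small, and then $\varepsilon$ small gives~\eqref{eq:target}. This completes the proof of hardness in Theorem~\ref{thm:hard}. Membership follows from Theorem~\ref{thm:member}. \qed

\subsection{Algorithmic Proofs}\label{apx:algorithms}

We use standard consequences of the ellipsoid method \citep[Chapters 4 and~6]{gls88}. Given an oracle for linear optimization over a $0/1$ polytope in $\mathbb R^N$, the following take polynomial time:
\begin{itemize}
\item finding a rational point of the polytope that minimizes a Lipschitz convex function, given by an evaluation oracle, to a prescribed number of bits;
\item writing a rational point of the polytope as a convex combination of at most $N+1$ vertices.
\end{itemize}
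In addition, a linear program whose constraints have polynomial encoding length can be solved exactly with a separation oracle. With an NP oracle we can optimize over $\mathcal P$, and find a schedule for any given vertex.

\begin{lemma}\label{lem:round}
There is a polynomial $p$ such that, for an instance of bit length $n$, two strategies with at most $N+1$ schedules each and regret at most $\eta=2^{-p(n)}$ can be turned into an exact equilibrium in \FPNP. The supports do not grow, and equal strategies remain equal.
\end{lemma}

\begin{proof}
Delete the schedules with regret above $\sqrt\eta$, which have total probability at most $\sqrt\eta$ for each firm, and renormalize. Every remaining schedule now has regret at most $\sqrt\eta\,(1+2D)$.

Consider the following linear program. Its variables are probabilities on the remaining schedules and a number $\zeta\ge0$, which is minimized. For each firm, each remaining schedule must earn within $\zeta$ of every possible schedule against the rival's strategy. If the two strategies were equal, we also require them to stay equal. There are at most $2N+3$ variables, and the coefficients have polynomial encoding length independently of $\eta$. So the optimum is either $0$ or at least $2^{-\mathrm{poly}(n)}$. It is at most $\sqrt\eta\,(1+2D)$, and hence it is $0$ for a suitable $p$. An optimal solution is an exact equilibrium, and separation is a best-response computation.
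\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:member}}

Let $\Pi$ be the Euclidean projection onto $\mathcal P$. Consider the map
\[
(x_1,x_2)\mapsto(w_1,w_2)=\bigl(\Pi(x_1+U_1x_2),\ \Pi(x_2+U_2x_1)\bigr)
\]
of $[0,1]^{2N}$ into itself. Its Lipschitz constant has polynomial bit length, and it can be evaluated to polynomially many bits in \FPNP. For such maps, Sperner's lemma reduces finding a point that moves by at most $\eta'$ to an end-of-line problem, in time polynomial in the input and $\log(1/\eta')$ \citep{papadimitriou94,etessami10}. That reduction uses the map only through evaluations, so here it produces an instance of \EOL.

The projection satisfies $(x_1+U_1x_2-w_1)^\top(w-w_1)\le0$ for all $w\in\mathcal P$. If the point moves by at most $\eta'$ in Euclidean norm, this gives
\[
(w-w_1)^\top U_1w_2\le\eta'\sqrt N\,(1+\|U_1\|)\qquad\text{for all }w\in\mathcal P,
\]
and similarly for firm~2. Approximate $w_1$ and $w_2$ by rational points of $\mathcal P$, and decompose each into at most $N+1$ schedules. With polynomially many bits of precision, the resulting strategies satisfy the hypothesis of Lemma~\ref{lem:round}. \qed

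\subsubsection{Proof of Theorem~\ref{thm:convex}}

\paragraph{Part (a).}
Let both firms independently use a strategy with expected features $x$. Demand $d_j^s$ is served with probability $1-u_{js}(x)^2$, and the firms have equal expected profits. Hence
\[
x^\top Ux=\frac r2\sum_{j,s}d_j^s\bigl(1-u_{js}(x)^2\bigr),
\]
so $\Psi(x)$ is the regret of each firm. It is nonnegative and vanishes exactly at the symmetric equilibria, which exist by \citet{nash51}. If two minimizers differed in some $u_{js}$ with $d_j^s>0$, strict convexity of the square would make $\Psi$ negative at their midpoint. So these coordinates are unique, and they determine the service probabilities and profits.

\paragraph{Part (b).}
Minimize $\Psi$ over $\mathcal P$ to accuracy $2^{-p(n)}$, decompose the resulting point, and apply Lemma~\ref{lem:round}.

\paragraph{Part (c).}
We use the PCP theorem in its bounded-degree form \citep{dinur07}. For some constant $\varepsilon_2>0$, it is NP-hard to distinguish satisfiable systems on $T$ variables from those in which every assignment violates more than $\varepsilon_2T$ constraints. Here each constraint has two variables, and the alphabet and degrees are bounded.

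Apply the reduction of Appendix~\ref{apx:even} to such a system with no port pairs. Items 3 and~4 disappear, so we may take $R=1$ and $L=0$, and we have $\reg=\reg'=0$. If the system is satisfiable, \eqref{eq:final} gives $\E\nu(\alpha)\le\varepsilon_2T$ for suitable constants. Inspecting the schedules of an $\varepsilon$-equilibrium therefore distinguishes the two cases. \qed

\subsection{Black-Box Separation}\label{apx:blackbox}

Consider Hamiltonian paths on $\{0,1\}^n$ that start at $0$ and are given by an oracle for their adjacency matrix. Successors and predecessors can be computed with NP queries relative to this oracle, so finding the last vertex is an instance of the relativized \EOL. We show that no polynomial-time algorithm with such queries finds it for all paths when $n$ is large.

An adversary maintains polynomially many fixed matrix entries that are consistent with some path. Direct queries to the matrix are a special case of NP queries. If some consistent path makes an NP query true, the adversary answers yes and fixes the entries read by one accepting computation on that path. Otherwise it answers no. The algorithm then returns the same vertex $v$ for all consistent paths.

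Suppose that a consistent path ends at $v$, and write it as $0\cdots a\,a'\cdots b\,b'\cdots v$. We can choose $a$ and $b$ so that rows $a$ and $b$ and column $a'$ contain no fixed entry. The path $0\cdots a\,b'\cdots v\,a'\cdots b$ differs from it only in the entries $(a,a')$, $(b,b')$, $(a,b')$ and $(v,a')$. It is therefore also consistent, and it ends at $b\ne v$. So the algorithm fails on some path. \qed

\end{document}
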